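\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\SpAMM}{\mathit{SpAMM}}

\title{A short proof of the error estimates for approximate multiplication of matrices with exponential decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error estimates of [A.~G. Artemov, arXiv:1906.08148] for three approximate matrix products: the product of truncated matrices, the sparse approximate matrix multiplication algorithm (SpAMM), and their combination. The $n\times n$ factors are assumed to decay exponentially with respect to a distance whose balls grow polynomially, with constants independent of $n$. One inequality, applied to each omitted scalar product, shows for all three methods that the error in the Frobenius norm is $O(n^{1/2}\tau^{p/2})$ for every $0\le p<2$, jointly in $n$ and the threshold $\tau$. Each element of the error is $O(\tau)$ for fixed $n$. For the product of truncated matrices, this last bound is also uniform in $n$. For the other two methods we show that it is not uniform in general, and we find the optimal logarithmic correction.
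\end{abstract}

\section{Introduction}\label{intro}

The cost of multiplying two large matrices can be reduced greatly when most of the scalar products involved are too small to matter. This happens in electronic structure calculations, where the indices label localized basis functions and the matrix elements often decay exponentially with the distance between them \cite{benzi}. Such matrices need not have any zero elements, so the saving comes from a threshold $\tau$ below which contributions are ignored. One then needs to know how the error depends on $\tau$ and on the matrix size $n$.

The threshold can be applied to the elements of the factors, to products of sub-matrices, or to both. For all three choices, \citet[Theorems 5--7]{artemov} states that, under exponential decay and polynomial growth of neighborhoods, the error matrix $E_n$ satisfies
\begin{equation}\label{eq:target}
|[E_n]_{i,j}|=O(\tau),\qquad
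\|E_n\|_F=\begin{cases}O(n^{1/2}), & n\to\infty,\\ O(\tau^{p/2})\ \text{ for all } p<2, & \tau\to0.\end{cases}
\end{equation}
Our aim is a simple proof of \eqref{eq:target}. The idea is that each method omits only scalar products of size $O(\tau)$, and that an omitted product $x$ can be written as $|x|=|x|^{1-s}|x|^{s}$ with $0<s\le1$. The first factor is $O(\tau^{1-s})$. The second still decays exponentially, so it can be summed.

\paragraph{Related work}
The $\SpAMM$ algorithm is due to \citet{challacombe2010}; see also \cite{bock2013}. \citet[Proposition 2.1]{challacombe2015} observe that its error is a sum of scalar products, each smaller than the threshold. Without any decay assumption, they obtain bounds of $n$ times the threshold for each element and $n^2$ times the threshold in the Frobenius norm. Our Lemma~\ref{lem:omitted} is their observation, extended to the other two methods. \citet{artemov2020} compute an error bound from the given factors and use it to select $\tau$.

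To our knowledge, the only earlier proof of \eqref{eq:target} is the one in \cite{artemov}. It passes to a worst case in which the computed product vanishes, sorts the summands into three types, and permutes the indices accordingly. It then applies a lemma on the sum of squares of small elements and two theorems of \citet{rubensson}, which count significant elements and establish decay of the exact product. The argument is written out for truncated matrices and outlined for the other two methods. None of these steps is needed below. From \cite{rubensson} we borrow only the device of summing over shells, which we rescale in Lemma~\ref{lem:shells}.

Splitting a small number into two fractional powers is a standard tool in the theory of thresholding. \citet[equation (13)]{bickel} use it to bound the row sums of the discarded part of a single matrix, following an argument that they credit to Donoho and Johnstone. We apply it to the scalar products of two matrices.

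\paragraph{Outline and structure}
The contribution of this article is one elementary proof of \eqref{eq:target} for all three methods and any leaf size. It gives explicit constants and merges the two Frobenius estimates into a single bound. The statements in \cite{artemov} do not specify whether the constant in the element-wise estimate may depend on $n$, and we settle both readings. For fixed $n$ the estimate holds for all three methods. Uniformly in $n$ it holds for truncated matrices, while for the other two methods it is false in general and a logarithmic factor must be inserted.

Section~\ref{methods} defines the methods, and Section~\ref{estimate} states the assumptions and the estimates. Section~\ref{model} shows that the logarithmic factors cannot be improved for the two methods that use $\SpAMM$. Section~\ref{conclusion} contains concluding remarks. All lemmas and theorems are proved in Appendix~\ref{proofs}.

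\section{The $\SpAMM$ algorithm and truncation}\label{methods}

Let $A$ and $B$ be real or complex $n\times n$ matrices and let $\tau>0$. Arithmetic is exact throughout. After padding with zeros if necessary, each matrix is divided recursively into quadrants until blocks of size $m\times m$, called leaves, are reached. The leaf size $m\ge1$ is arbitrary.

If $A$ and $B$ are leaves, then $\SpAMM(A,B,\tau)=AB$. Otherwise the quadrant $(u,v)\in\{0,1\}^2$ of $\SpAMM(A,B,\tau)$ is
\[
\sum_{\substack{w\in\{0,1\}:\\ \|A_{u,w}\|_F\|B_{w,v}\|_F\ge\tau}}\SpAMM(A_{u,w},B_{w,v},\tau),
\]
where $A_{u,w}$ and $B_{w,v}$ are the quadrants of $A$ and $B$. This is Algorithm~1 of \cite{artemov}.

Let $\tilde A$ and $\tilde B$ be obtained from $A$ and $B$ by setting to zero all elements of magnitude less than $\tau$. With the names used in \cite{artemov}, the three approximations of $AB$ are
\[
\underbrace{\tilde A\tilde B}_{\text{Truncmul}},\qquad
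\underbrace{\SpAMM(A,B,\tau)}_{\text{SpAMM}},\qquad
\underbrace{\SpAMM(\tilde A,\tilde B,\tau)}_{\text{Hybrid}}.
\]
In each case the \emph{error matrix} is $AB$ minus the approximation.

\section{Error estimate}\label{estimate}

We work in the setting of \cite{artemov,rubensson}. For each $n$, let $d_n$ be a pseudo-metric on $\{1,\dots,n\}$, and put $N_{d_n}(i,R)=\{k: d_n(i,k)<R\}$.

\begin{definition}\label{def:decay}
Two sequences $\{A_n\}$ and $\{B_n\}$ of $n\times n$ matrices have \emph{exponential decay} with respect to $\{d_n\}$ if there are constants $\alpha,c_1,c_2>0$ such that, for all $n,i,j$,
\[
|[A_n]_{i,j}|\le c_1e^{-\alpha d_n(i,j)},\qquad |[B_n]_{i,j}|\le c_2e^{-\alpha d_n(i,j)}.
\]
\end{definition}

\begin{definition}\label{def:growth}
The sequence $\{d_n\}$ has \emph{polynomial growth} if there are constants $\beta,\gamma>0$ such that $|N_{d_n}(i,R)|\le\gamma R^\beta$ for all $n$, all $i$ and all $R\ge1$.
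\end{definition}

In \cite{artemov} the growth condition is written for all $R>0$. It cannot hold as $R\to0$, because $i\in N_{d_n}(i,R)$, so we impose it only for $R\ge1$. This weakens the hypothesis. We use two constants, neither of which depends on $n$ or $\tau$:
\[
c=\max(1,c_1,c_2),\qquad \sigma=\gamma\sum_{r=1}^\infty r^\beta e^{-\alpha(r-1)}<\infty .
\]

The first lemma describes what the three methods have in common.

\begin{lemma}\label{lem:omitted}
Let $\{A_n\}$ and $\{B_n\}$ satisfy Definition~\ref{def:decay}, let $\tau>0$, and let $E_n$ be the error matrix of Truncmul, SpAMM or Hybrid. Then $[E_n]_{i,j}$ is the sum of the products $[A_n]_{i,k}[B_n]_{k,j}$ over some subset of the indices $k$, and each product in this sum has magnitude at most $c\tau$.
\end{lemma}

The second lemma is the only place where the growth condition enters.

\begin{lemma}\label{lem:shells}
Let $\{d_n\}$ satisfy Definition~\ref{def:growth}. Then, for all $n$, all $i$ and $0<s\le1$,
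\[
\sum_{k=1}^n e^{-\alpha s\,d_n(i,k)}\le\sigma s^{-\beta}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\{A_n\}$, $\{B_n\}$ and $\{d_n\}$ satisfy Definitions~\ref{def:decay} and~\ref{def:growth}, and let $E_n$ be the error matrix of Truncmul, SpAMM or Hybrid with threshold $\tau>0$. Let $0<s\le1$ and $K=\sigma s^{-\beta}$. Then, for all $n,i,j$,
\begin{equation}\label{eq:main}
|[E_n]_{i,j}|\le c^2K\,\tau^{1-s},\qquad \|E_n\|_F\le c^2K^{3/2}\,n^{1/2}\,\tau^{1-s}.
\end{equation}
Moreover,
\begin{equation}\label{eq:linear}
|[E_n]_{i,j}|\le cn\tau\ \text{ for all three methods},\qquad
|[E_n]_{i,j}|\le 2c\sigma\tau\ \text{ for Truncmul}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} contains \eqref{eq:target}. The element-wise estimate is \eqref{eq:linear}, with a constant that depends on $n$ for SpAMM and Hybrid. For $0\le p<2$, the choice $s=1-p/2$ in \eqref{eq:main} gives
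\[
\|E_n\|_F\le c^2\sigma^{3/2}(1-p/2)^{-3\beta/2}\;n^{1/2}\,\tau^{p/2}
\qquad\text{for all } n \text{ and all } \tau>0.
\]
This yields both Frobenius estimates in \eqref{eq:target}, even when $n$ and $\tau$ vary together. For $p<0$ and $\tau\le1$, the estimate follows from the case $p=0$.

Since the dependence on $s$ is explicit, we may also let $s$ depend on $\tau$.

\begin{corollary}\label{cor:log}
Under the assumptions of Theorem~\ref{thm:main}, let $0<\tau\le1/e$ and $L=\ln(1/\tau)$. Then, for all three methods and all $n,i,j$,
\begin{align*}
|[E_n]_{i,j}|&\le e\,c^2\sigma\;\tau L^{\beta},\\
\|E_n\|_F&\le e\,c^2\sigma^{3/2}\;n^{1/2}\,\tau L^{3\beta/2},\\
\|E_n\|_2&\le e\,c^2\sigma^{2}\;\tau L^{2\beta}.
\end{align*}
\end{corollary}

In particular, the error in the spectral norm has a bound that does not grow with the matrix size.

\section{Sharpness on a model problem}\label{model}

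It remains to ask whether the element-wise error of SpAMM and Hybrid is $O(\tau)$ uniformly in $n$. A simple example shows that it is not. Take $d_n(i,j)=|i-j|$, $[A_n]_{i,j}=[B_n]_{i,j}=e^{-\alpha|i-j|}$, $n\ge2$ and leaf size $m=1$. All $n$ products that make up element $(1,n)$ of $A_nB_n$ are equal to $e^{-\alpha(n-1)}$. With $\tau=2e^{-\alpha(n-1)}$, both methods omit every one of them, so $[E_n]_{1,n}=n\tau/2$.

The next theorem gives such an example for every growth exponent and every leaf size.

\begin{theorem}\label{thm:sharp}
Fix $\alpha,\beta>0$ and a leaf size $m$. Let $d_n(i,j)=n^{1/\beta}$ for $i\ne j$, and let every element of $A_n=B_n$ be $e^{-\alpha n^{1/\beta}}$. Then Definitions~\ref{def:decay} and~\ref{def:growth} hold with $c_1=c_2=\gamma=1$. Put $\tau_n=2m^2e^{-2\alpha n^{1/\beta}}$ and $L_n=\ln(1/\tau_n)$. Whenever $n>m$ and $\tau_n\le1/e$, the error matrices of SpAMM and Hybrid with threshold $\tau_n$ satisfy, for all $i,j$,
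\begin{align*}
|[E_n]_{i,j}|&\ge\frac{\tau_n}{2m^2}\Bigl(\frac{L_n}{2\alpha}\Bigr)^{\beta},\\
\|E_n\|_F&\ge\frac{n^{1/2}\tau_n}{2m^2}\Bigl(\frac{L_n}{2\alpha}\Bigr)^{3\beta/2},\\
\|E_n\|_2&\ge\frac{\tau_n}{2m^2}\Bigl(\frac{L_n}{2\alpha}\Bigr)^{2\beta}.
\end{align*}
\end{theorem}

Since $L_n\to\infty$, none of the three powers of $L$ in Corollary~\ref{cor:log} can be lowered for SpAMM or Hybrid, if the constants are to be independent of $n$. In the same uniform sense, the value $p=2$ is not admissible in \eqref{eq:target} for these two methods. We make no such optimality claim for Truncmul.

\section{Discussion and concluding remarks}\label{conclusion}

The proof of \eqref{eq:main} uses a single property of the methods, namely that they omit only small scalar products. The triangle inequality for $d_n$ is never used, and neither is the decay of $A_nB_n$. There is also no need to count the elements larger than $\tau$. That count is the constant $\kappa$ of \cite{artemov}. It is bounded independently of $n$, but the bound depends on $\tau$ and can be of order $\ln^\beta(1/\tau)$. This is the same factor that appears in the uniform element-wise estimate.

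The argument is not tied to exponential decay. Suppose that Definition~\ref{def:growth} holds and that the elements of both factors are bounded by $c(1+d_n(i,j))^{-\lambda}$, with $c\ge1$ and $\lambda>\beta$. For $\beta/\lambda<s\le1$, grouping the indices by $2^{r-1}\le1+d_n(i,k)<2^r$ gives
\[
\sum_k(1+d_n(i,k))^{-\lambda s}\le\gamma\sum_{r=1}^\infty2^{r\beta-(r-1)\lambda s}<\infty .
\]
The proof of \eqref{eq:main} then applies word for word, with $w_{ij}=(1+d_n(i,j))^{-\lambda s}$ and with $K$ equal to the bound just obtained.

\appendix
\section{Proofs of Lemmas and Theorems}\label{proofs}

We fix $n$ and write $a_{ij}$, $b_{ij}$, $E_{ij}$ and $d$ for $[A_n]_{i,j}$, $[B_n]_{i,j}$, $[E_n]_{i,j}$ and $d_n$.

\begin{proof}[Proof of Lemma~\ref{lem:omitted}]
Truncation either leaves a product $a_{ik}b_{kj}$ unchanged or deletes it. In the second case one factor is smaller than $\tau$ in magnitude and the other is at most $c$, so $|a_{ik}b_{kj}|\le c\tau$.

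At each level of $\SpAMM$, the product $a_{ik}b_{kj}$ belongs to exactly one pair of blocks $X,Y$. It is therefore either added once, at a leaf, or omitted because one such pair fails the test. In the second case $|a_{ik}b_{kj}|\le\|X\|_F\|Y\|_F<\tau\le c\tau$.

In Hybrid, a product is either deleted by truncation or passed to $\SpAMM$ unchanged, so the same two bounds apply.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shells}]
For $r=1,2,\dots$, the indices $k$ with $r-1\le s\,d(i,k)<r$ lie in $N_d(i,r/s)$, and $r/s\ge1$. Hence there are at most $\gamma(r/s)^\beta$ of them, and each contributes at most $e^{-\alpha(r-1)}$. Summing over $r$ gives $\sigma s^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $w_{ij}=e^{-\alpha s\,d(i,j)}$. By Lemma~\ref{lem:omitted} and the decay of the factors, every omitted product satisfies
\[
|a_{ik}b_{kj}|=|a_{ik}b_{kj}|^{1-s}\,|a_{ik}b_{kj}|^{s}\le(c\tau)^{1-s}c^{2s}\,w_{ik}w_{kj}\le c^2\tau^{1-s}\,w_{ik}w_{kj}.
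\]
Therefore
\begin{equation}\label{eq:key}
|E_{ij}|\le c^2\tau^{1-s}\sum_k w_{ik}w_{kj}.
\end{equation}
The matrix $(w_{ij})$ has elements at most $1$ and, by Lemma~\ref{lem:shells}, row sums at most $K$. So \eqref{eq:key} gives
\begin{equation}\label{eq:rows}
|E_{ij}|\le c^2K\tau^{1-s},\qquad \sum_j|E_{ij}|\le c^2K^2\tau^{1-s}.
\end{equation}
Multiplying these two bounds yields $\sum_j|E_{ij}|^2\le c^4K^3\tau^{2-2s}$. Summing over the $n$ rows proves \eqref{eq:main}.

The first bound in \eqref{eq:linear} is immediate from Lemma~\ref{lem:omitted}, since there are at most $n$ omitted products. For Truncmul, each omitted product has a factor smaller than $\tau$ in magnitude. By the symmetry of $d$ and Lemma~\ref{lem:shells} with $s=1$,
\[
|E_{ij}|\le\tau\sum_k\bigl(|a_{ik}|+|b_{kj}|\bigr)\le2c\sigma\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Take $s=1/L\le1$. Then $\tau^{1-s}=e\tau$ and $K=\sigma L^\beta$, so the first two bounds are \eqref{eq:main}. The right-hand side of \eqref{eq:key} is symmetric in $i$ and $j$, so the bound on row sums in \eqref{eq:rows} also holds for column sums. The third bound now follows from the standard inequality $\|E_n\|_2^2\le\|E_n\|_1\|E_n\|_\infty$ \cite[Section 2.3.3]{golub}, where $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums.
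\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The function $d$ is a metric bounded by $n^{1/\beta}$, which gives the decay condition. The set $N_d(i,R)$ has one element if $1\le R\le n^{1/\beta}$, and it has $n<R^\beta$ elements if $R>n^{1/\beta}$. This gives the growth condition.

With or without truncation, every leaf has Frobenius norm at most $me^{-\alpha n^{1/\beta}}$. The product of two such norms is at most $\tau_n/2$. Since $n>m$, a pair of leaves is multiplied only after it passes the test, and no pair does. Both methods thus return the zero matrix, and $E_n=A_nB_n$. Consequently
\[
E_{ij}=\frac{n\tau_n}{2m^2}\ \text{ for all } i,j,\qquad \|E_n\|_F=\|E_n\|_2=\frac{n^2\tau_n}{2m^2}.
\]
Finally, $0<L_n\le2\alpha n^{1/\beta}$, so $n\ge(L_n/2\alpha)^\beta$. Applying this to the factors $n$, $n^{3/2}$ and $n^2$ gives the three bounds.
\end{proof}

\end{document}
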